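\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\as}{\alpha^\star}
\newcommand{\mra}{\trianglerighteq}

\title{Risk Aversion, Monotonicity and Dictatorship in the Portfolio Choice of Welfare-Maximizing Households}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When spouses share consumption and maximize a sum of CARA or CRRA utilities with constant weights, a rise in one spouse's risk aversion can raise the household's risky share (Aliyev, 2026). I show that this extends to arbitrary household objectives. The household may maximize any ranking of consumption lotteries that respects unanimous strict preference and does not depend on its wealth or the available assets. If each member's utility can be any sum of two CARA terms, or any sum of two CRRA terms, every such household that compromises between its members is non-monotonic. With one term this is false. On the class of utilities with decreasing absolute risk aversion and relative risk aversion bounded away from zero, the risky share is monotonic if and only if one fixed member always gets her own preferred share. Both results hold for any number of members and require no continuity of the objective. I also show that the equal marginal risk premia solution is monotonic for all smooth risk-averse utilities.
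\end{abstract}

\section{Introduction}

Models of household finance inherit a basic prediction from the theory of the individual investor: greater risk aversion means a smaller share of wealth in the risky asset \citep{pratt}. A household, however, has several members, and they need not agree about risk. Empirical studies use this disagreement to learn who has influence over the portfolio \citep{addoum,gu}. For that purpose one wants a model in which the risky share does not rise when a member becomes more risk averse. I call such a model \textit{monotonic}.

\citet{aliyev} shows that the standard model with shared consumption is not monotonic. His Proposition 1 gives numerical examples for a household that maximizes a sum of CARA or CRRA expected utilities with constant weights, and his appendix gives examples for products of expected utilities and for Nash bargaining. These examples leave open whether a better objective exists. One could let the weights depend on risk aversion, or add up certainty equivalents, which do not depend on the scale of utility at all. This paper considers all such objectives at once.

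An example shows why removing the scale of utility is not enough. A couple consumes 2 if it holds only the safe asset. If it holds only the risky asset, it consumes 1, 4 or 12 with probabilities 0.1, 0.4 and 0.5. It picks the risky share $\alpha\in[0,1]$ that maximizes the sum of the two certainty equivalents. The first spouse has utility $c-120(1.5-c)^+$ and the second is risk neutral.\footnote{The kinks only simplify the arithmetic. All results below are for smooth utilities.} Both want $\alpha\ge1/2$. On $[1/2,1]$ their certainty equivalents have slopes $-6.3$ and $5.7$, so the couple picks $\alpha=1/2$. Now make the second spouse risk averse, with utility $c-(4-c)^+$. On $[1/2,1]$ her certainty equivalent becomes $1+6.4\alpha$, and the couple picks $\alpha=1$. She now cares more about the middle outcome, and investing more improves that outcome.

Call a household \textit{welfare-maximizing} if it maximizes a ranking of consumption lotteries that respects unanimous strict preference. The ranking may depend on the members' utilities in any way, but not on wealth or on the assets offered. There are two main results, each for any number of members.

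The first (Proposition \ref{p:two}) concerns households that \textit{compromise}, meaning that they invest less than their boldest member would when the members disagree. No welfare-maximizing household that compromises is monotonic on the class of sums of two CARA utilities, or on the class of sums of two CRRA utilities. The number two is sharp: with a single term, monotonic objectives of this kind exist (Proposition \ref{p:one}), although none is a weighted sum of expected utilities (Proposition \ref{p:add}).

The second (Proposition \ref{p:dict}) drops compromise and gives a characterization. Consider utilities with decreasing absolute risk aversion and relative risk aversion bounded away from zero. On this class, a welfare-maximizing household is monotonic exactly when it has a dictator, who is the same person for all preferences and all assets. I work with shares in $[0,1]$, and then show that this result and the CRRA case of the first also hold when borrowing and short sales are allowed.

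Finally, I turn to the equal marginal risk premia solution that \citet{aliyev} proposes. He proves it monotonic for CRRA utility and for CARA utility with normal returns. I prove it monotonic for all smooth risk-averse utilities. By the main results, it cannot be welfare-maximizing on the larger classes above.

Apart from \citet{aliyev}, the closest work is the following. \citet{mazzocco} finds non-monotonic saving by couples with private consumption. \citet{wilcox}, \citet{ab} and \citet{sw} find reversals in stochastic models of individual choice. \citet{hayashi} derives a dictatorship from a different monotonicity axiom, imposed on social rankings of lotteries over allocations. Section \ref{s:lit} compares the results.

Section \ref{s:back} sets up the model, and Section \ref{s:wm} contains the impossibility results. Section \ref{s:erp} presents the monotonic rules that remain, and Section \ref{s:conc} closes. Proofs are in the Appendix.

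\section{Background}\label{s:back}

There are $n\ge2$ members, each of whom consumes the household's final wealth. With endowment $W$, safe return $r_f$ and excess return $\tilde x$, put $w=W(1+r_f)$ and $Y=W(1+r_f+\tilde x)$. A \textit{lottery} is a finitely supported distribution on $(0,\infty)$. A \textit{problem} is a pair $P=(w,Y)$, where $Y$ is a lottery and $\min Y<w<\E Y$. Its \textit{range} is $[\min Y,\max Y]$. The risky share $\alpha\in[0,1]$ gives consumption
\[
C_P(\alpha)=w+\alpha(Y-w).
\]

A \textit{utility} is a $C^2$ function $f$ on $(0,\infty)$ with $f'>0>f''$. Let $A_f=-f''/f'$. I write $g\mra f$ if $A_g\ge A_f$ everywhere, that is, if $g'/f'$ is nonincreasing. For profiles $u=(u_1,\dots,u_n)$ and $v$, the relation $v\mra u$ is understood member by member. Expected utility is strictly concave in $\alpha$, so member $i$ has a unique ideal share $\as_i(u,P)\in(0,1]$. If $g\mra f$, then comparing outcome by outcome gives
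\begin{equation}\label{e:pratt}
\frac{\E[(Y-w)g'(C_P(\alpha))]}{g'(w)}\le\frac{\E[(Y-w)f'(C_P(\alpha))]}{f'(w)}.
\end{equation}
So the ideal share of $g$ is at most that of $f$ \citep{pratt}. It is strictly smaller if $g'/f'$ is strictly decreasing and the ideal share of $f$ is below 1.

I use three kinds of domain. Let $h(c)=c$ in the CARA case and $h(c)=\log c$ in the CRRA case.
\begin{itemize}
\item The \textit{one-term domain} consists of the utilities with $f'=Be^{-kh}$, where $B,k>0$. These are the CARA, respectively CRRA, utilities with coefficient $k$.
\item The \textit{two-term domain} consists of those with $f'=B_1e^{-k_1h}+B_2e^{-k_2h}$, where $B_1,k_1,k_2>0$ and $B_2\ge0$.
\item A \textit{broad domain} is the class of all utilities with $\inf_c cA_f(c)>0$, or its subclass with $A_f$ nonincreasing (DARA), or its subclass with $cA_f(c)$ bounded, or its subclass with both properties.
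\end{itemize}

A \textit{rule} on a domain assigns a share $\as(u,P)$ to every profile from that domain and every problem. One lottery \textit{dominates} another if every member strictly prefers it. A rule is
\begin{itemize}
\item \textit{monotonic} if $v\mra u$ implies $\as(v,P)\le\as(u,P)$ for all $P$;\footnote{It is equivalent to require this only when $u$ and $v$ differ in one member's utility.}
\item \textit{welfare-maximizing} if for each profile $u$ there is a complete and transitive ranking of lotteries that places every lottery strictly above those it dominates, and under which $\as(u,P)$ is a best share in every problem $P$;
\item \textit{compromising} if $\as(u,P)<\max_i\as_i(u,P)$ whenever $u$ is a one-term profile and $\min_i\as_i(u,P)<\max_i\as_i(u,P)<1$;
\item \textit{dictatorial} if there is a member $d$ with $\as(u,P)=\as_d(u,P)$ for all $u$ and $P$.
\end{itemize}

Welfare maximization is the family model of \citet{samuelson}. It covers every objective
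\begin{equation}\label{e:obj}
\Gamma_u\bigl(\E u_1(C),\dots,\E u_n(C)\bigr)
\end{equation}
in which $\Gamma_u$ increases when all its arguments do, with ties broken in any way. Examples are weighted sums under any normalization, Nash products with threat points that do not depend on the problem, and the sum or minimum of certainty equivalents. If $\Gamma_u$ is differentiable with positive partial derivatives, the rule is also compromising. Indeed, when the ideal shares differ and are below 1, the objective has negative slope at and above the largest of them.

\section{Welfare-Maximizing Households}\label{s:wm}

\subsection{Non-Monotonicity under a General Objective}

I begin with weighted sums of CARA or CRRA utilities. Letting the weights depend on risk aversion does not help. For a problem $P=(w,Y)$, let $P_z$ be the same investment at a higher wealth: $(w+z,Y+z)$ in the CARA case and $(e^zw,e^zY)$ in the CRRA case.

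\begin{proposition}\label{p:add}
On a one-term domain, let the household maximize $\sum_i\lambda_i(u)\E u_i(C)$, with arbitrary weights $\lambda_i(u)>0$. Fix $0<k_1<k_2<k_3$, and let all members but the last have coefficient $k_1$. Let $P$ be any problem in which their ideal share is below 1. For all large $z$, the household's share in $P_z$ strictly falls when the last member's coefficient moves from $k_1$ to $k_2$, and strictly rises when it moves from $k_2$ to $k_3$.
\end{proposition}
\begin{proof}See Appendix \ref{a:non}.\end{proof}

The proof adapts the shifting and scaling argument that \citet[Lemma 1 and Proposition 2]{sw} use for stochastic choice. It depends on additivity. The first main result does not.

\begin{proposition}\label{p:two}
On the two-term CARA domain, and on the two-term CRRA domain, no welfare-maximizing and compromising rule is monotonic.
\end{proposition}
\begin{proof}See Appendix \ref{a:non}.\end{proof}

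In particular, take any objective \eqref{e:obj} that is differentiable with positive partial derivatives. There is a problem in which raising a single member's risk aversion, within the two-term domain, strictly raises the risky share.

\subsubsection{Intuition and the Main Lemma}

For a utility $f$, a threshold $t>0$ and $K\ge2$, let
\begin{equation}\label{e:psi}
\Psi_{f,t,K}(c)=\int_c^\infty f'(s)\,e^{K(h(t)-h(s))}\,ds.
\end{equation}
I call $f-M\Psi_{f,t,K}$, with $M\ge0$, a \textit{steepening} of $f$. It is at least as risk averse as $f$. For fixed $M>0$ and large $K$, it is close to $f$ above $t$ and falls sharply below $t$. A steepening of a one-term utility has at most two terms.

Say that member $d$ \textit{restrains} the household at $(u,P)$ if $\as(u,P)<\as_j(u,P)$ for every $j\ne d$.

\begin{lemma}\label{l:key}
Consider a monotonic, welfare-maximizing rule and profiles $v\mra u$. Assume that the domain contains all steepenings of every $u_i$ and $v_i$, for one of the two choices of $h$. If $d$ restrains the household at $(u,P)$, then $\as(v,R)\ge\as_d(v,R)$ for every problem $R$ whose range lies strictly below the range of $P$.
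\end{lemma}
\begin{proof}See Appendix \ref{a:non}.\end{proof}

So if one member holds the others back once, they cannot hold her back at lower consumption levels, however risk averse they become.

The reason is the mechanism in the opening example. Suppose the others do hold $d$ back in $R$. The household then reveals that it will accept a small loss for $d$ to spare them a large one. Construct an asset with a rare loss that matters only to $d$, and a rare modest gain. Steepen the others' utilities just above that gain, so that they badly need a high share. The household grants it. By monotonicity it must also choose a high share before their utilities are steepened, when they gain almost nothing from it. A sequence of such choices reveals that the household disregards losses to $d$, which is inconsistent with her restraining it in $P$.

\subsection{The Rules that Are Monotonic}

On a broad domain the compromise assumption can be dropped.

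\begin{proposition}\label{p:dict}
On any broad domain, a rule is welfare-maximizing and monotonic if and only if it is dictatorial.
\end{proposition}
\begin{proof}See Appendix \ref{a:dict}.\end{proof}

Thus there are exactly $n$ such rules. The proof follows the outline familiar from \citet{arrow}: find a member with power in one situation, and show that her power spreads. Here monotonicity is the only condition that links different profiles.

\subsection{Borrowing and Short Sales}

\citet{aliyev} does not restrict the share to $[0,1]$. The restriction is not needed on the domains where marginal utility is infinite at zero.

\begin{proposition}\label{p:borrow}
Proposition \ref{p:dict} and the CRRA case of Proposition \ref{p:two} remain true if the feasible shares are all real $\alpha$ with $C_P(\alpha)>0$.
\end{proposition}
\begin{proof}See Appendix \ref{a:borrow}.\end{proof}

\subsection{Implications for Earlier Work}\label{s:lit}

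As \citet{aliyev} explains, the CARA model of \citet{gu} amounts to choosing a weighted average of the ideal shares, and this does not maximize the weighted sum of CARA utilities. Averaging ideal shares is monotonic and compromising. By Proposition \ref{p:two}, once it is applied to sums of two CARA utilities, it is not welfare-maximizing for any objective. The same is true of deferring to the most cautious member. On a broad domain, Proposition \ref{p:dict} also covers the median of three or more ideal shares.

\citet{sw} show that, in stochastic choice, CARA and CRRA utilities produce reversals under very general noise, while mixtures of two fixed CARA or CRRA utilities need not. For households the one-term domains admit a monotonic objective, and the two-term domains, with both coefficients free, admit no compromising one.

\citet{hayashi} requires the social ranking to become more risk averse when individuals do. Together with the Pareto principle, this gives a dictator within each class of profiles that have the same ordinal preferences over allocations. His outcomes are multidimensional. With one shared good, requiring the household's certainty equivalents to fall when members become more risk averse is compatible with the Pareto principle and equal treatment: an average of individual certainty equivalents does it. The conflict in Proposition \ref{p:dict} comes from portfolio demand.

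\section{Monotonic Rules without a Dictator}\label{s:erp}

\subsection{Equal Marginal Risk Premia}

Fix weights $\lambda_i>0$. \citet{aliyev} sets the weighted sum of the marginal risk premia $\pi_i=-(\partial\E u_i/\partial\alpha)/(\partial\E u_i/\partial W)$ to zero. With $C=C_P(\alpha)$, we have $\pi_i=-Wq_i(\alpha)$, where
\[
q_i(\alpha)=\frac{\E[(Y-w)u_i'(C)]}{\E[Cu_i'(C)]}.
\]
To allow for corners and multiple roots, define the solution by
\begin{equation}\label{e:erp}
\as(u,P)=\max\Bigl\{\alpha\in[0,1]:\sum_i\lambda_iq_i(\alpha)\ge0\Bigr\}.
\end{equation}

\begin{proposition}\label{p:erp}
On the class of all utilities, rule \eqref{e:erp} is monotonic and compromising, and it lies between the smallest and largest ideal shares. It is not welfare-maximizing on either two-term domain or on any broad domain.
\end{proposition}
\begin{proof}See Appendix \ref{a:erp}.\end{proof}

The rule is therefore efficient in each problem taken separately, but its choices across problems cannot come from one Pareto-respecting ranking. Proposition \ref{p:dict} shows that, on a broad domain, every monotonic rule without a dictator shares this last feature.

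\subsection{One-Term Domains}

Let $\mathrm{CE}_i(C)=u_i^{-1}(\E u_i(C))$. Averages of CARA certainty equivalents are familiar from \citet{mpst}. The next result shows that Proposition \ref{p:two} needs both terms.

\begin{proposition}\label{p:one}
Maximizing $\sum_i\lambda_i\mathrm{CE}_i$ on the one-term CARA domain, or $\sum_i\lambda_i\log\mathrm{CE}_i$ on the one-term CRRA domain, gives a welfare-maximizing, compromising and monotonic rule. In the CRRA case it coincides with \eqref{e:erp}.
\end{proposition}
\begin{proof}See Appendix \ref{a:erp}.\end{proof}

\section{Conclusion}\label{s:conc}

Non-monotonicity of the household's risky share is not specific to constant weights or additive objectives. It affects every compromising, welfare-maximizing household on the two-term domains, and every non-dictatorial one on the broad domains. A researcher who wants monotonicity and shared influence can restrict preferences, for example to one-term utilities with the objectives of Proposition \ref{p:one}. Or she can let the Pareto weights vary with the problem, as the general collective model of \citet{bc} permits and as the equal marginal risk premia solution implicitly does.

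The constructions behind the main results use rare outcomes and large risk aversion coefficients. They do not measure the size of the reversals at calibrated parameter values.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Preliminaries}

At a given profile, write $P\to Q$ if some share available in $Q$ gives a lottery that dominates the one chosen in $P$. Welfare maximization is used only through the following fact.

\begin{lemma}\label{l:cycle}
Under a welfare-maximizing rule, the relation $\to$ has no cycles at any profile.
\end{lemma}
\begin{proof}
If $P\to Q$, the household ranks the lottery chosen in $Q$ strictly above the one chosen in $P$.
\end{proof}

\begin{lemma}\label{l:steep}
Let $\Psi=\Psi_{f,t,K}$.
\begin{enumerate}
\item[(a)] If $g\mra f$ and $M'\ge M\ge0$, then $g-M'\Psi_{g,t,K}\mra f-M\Psi$. For $h=\log$, every broad domain is closed under steepening.
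\item[(b)] As $K\to\infty$, uniformly for $c$ in compact subsets of $(0,\infty)$,
\[
\Psi(c)=(1+o(1))\,\frac{f'(c)}{Kh'(c)}\,e^{K(h(t)-h(c))}.
\]
Since $\Psi$ is positive and decreasing, it tends to zero uniformly on $[t,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With $F(c)=e^{K(h(t)-h(c))}$, the steepening has marginal utility $f'(1+MF)$. Its absolute risk aversion is $A_f+Kh'MF/(1+MF)$. The added term does not depend on $f$, increases with $M$, is nonincreasing in $c$, and lies between $0$ and $Kh'$.

(b) Put $\phi=f'/h'$ and substitute $x=K(h(s)-h(c))$ in \eqref{e:psi}:
\[
\Psi(c)=\frac{F(c)}{K}\int_0^\infty\phi\bigl(h^{-1}(h(c)+x/K)\bigr)e^{-x}\,dx.
\]
Since $f'$ is decreasing and $K\ge2$, the integrand is at most $\phi(c)e^{-x/2}$. Dominated convergence, applied along any convergent sequence of values of $c$, gives the claim.
\end{proof}

\subsection{Non-Monotonicity}\label{a:non}

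\subsubsection*{Proposition \ref{p:add}}
\begin{proof}
Let $G_k(\alpha)=\E[(Y-w)e^{-kh(C_P(\alpha))}]$, so that $G_k'<0$. Let $a\in(0,1)$ be the zero of $G_{k_1}$. This is the household's share in $P_z$ when all coefficients equal $k_1$. If the last member has coefficient $k>k_1$, then $G_k(a)<0$ by the strict form of \eqref{e:pratt}. The first-order condition in $P_z$ is
\[
G_{k_1}(\alpha)+B_ke^{-(k-k_1)z}G_k(\alpha)=0,
\]
where $B_k>0$ does not depend on $z$. By the implicit function theorem, as $z\to\infty$ its solution is
\[
a-(D_k+o(1))e^{-(k-k_1)z},\qquad D_k=B_kG_k(a)/G_{k_1}'(a)>0.
\]
For large $z$ this is below $a$ for $k=k_2$ and $k=k_3$, and it is larger for $k_3$ than for $k_2$.
\end{proof}

\subsubsection*{Lemma \ref{l:key}}
\begin{proof}
Throughout, $j$ ranges over members other than $d$, and $i$ over all members. Put $a=\as(u,P)$ and $b=\min_j\as_j(u,P)$, so $a<b$. Put $\bar a=\as(v,R)$ and $\bar b=\as_d(v,R)$, and suppose that $\bar a<\bar b$. Let $[\underline y,\bar y]$ be the range of $R$. Define $\tau$ and $\rho>0$ by
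\[
\E v_d(C_R(\bar a))=\tau-\rho,\qquad \E v_d(C_R(\bar b))=\tau+\rho.
\]

\medskip\noindent\textit{Step 1: constants.}
Each $\E u_j(C_P(\cdot))$ is strictly increasing on $[0,b]$. So we can choose $\epsilon,\eta>0$ with the following properties. The closed $\epsilon$-neighborhood $J$ of the range of $P$ lies strictly above $\bar y$, and
\begin{align}
\E u_j(C_P(b)-\epsilon)&\ge\E u_j(C_P(s)+\epsilon)+\eta &&\text{for all } s\in[0,a],\label{e:gap}\\
u_i(c+\epsilon)&\ge u_i(c)+\eta &&\text{for all } c\in J.\label{e:shift}
\end{align}
For the rest of this proof, set $w=\underline y/5$ and
\[
\theta=\frac{v_d'(w)}{u_d'(w)},\quad D=v_d(\max J)-\tau,\quad
\ell=\min\Bigl\{\frac\eta4,\frac\rho\theta\Bigr\},\quad L=\frac{\ell\rho}{2D}.
\]
Every lottery $X$ on $J$ satisfies $\rho<\E v_d(X)-\tau\le D$. Hence $L<\ell$, and
\[
M_X:=\frac{\E v_d(X)-\tau}{\theta\ell}\in\Bigl[1,\frac{D}{\theta\ell}\Bigr].
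\]
Choose a positive integer $N$ with $(u_d(\max J)-u_d(\min J))/N<L/8$. Then choose $\zeta>0$ with
\[
2\zeta<\min\{L/4,\ \eta/N,\ \rho\},\qquad \zeta<\min_j\bigl(v_j(\min J)-v_j(\bar y)\bigr).
\]
For $\kappa>0$ let $g(\alpha)=e^{-\kappa(1-\alpha)}$, and define $\beta_1<\beta_2<1$ by $g(\beta_1)=1/8$ and $g(\beta_2)=1/2$. Fix $\kappa$ so large that $\beta_1\ge1/2$ and
\begin{equation}\label{e:window}
|u_i(w+\alpha(c-w))-u_i(c)|<\zeta/2\qquad\text{for } c\in J,\ \alpha\in[\beta_1,1].
\end{equation}
Finally, fix $c_*$ with $w+2w\beta_2<c_*<3w$.

\medskip\noindent\textit{Step 2: auxiliary profiles and problems.}
For $K,K'\ge2$ put $\Psi_j=\Psi_{v_j,4w,K}$, $\Phi=\Psi_{u_d,2w,K'}$ and $\bar\Phi=\Psi_{v_d,2w,K'}$. For a lottery $X$ on $J$, define
\[
\hat u_d=u_d-\Phi,\quad \hat u_j=u_j,\qquad
\hat v_d=v_d-M_X\bar\Phi,\quad \hat v_j=v_j-\Psi_j.
\]
By Lemma \ref{l:steep}(a), $\hat v\mra\hat u\mra u$ and $\hat v\mra v$. The profile $\hat u$ does not depend on $X$.

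Let $Q=Q(X)$ be the problem with safe consumption $w$ and risky outcome
\[
\begin{cases}
3w&\text{with probability } p_1=e^{-K(h(4w)-h(c_*))},\\
w&\text{with probability } p_2=\ell/\Phi(w),\\
w-\xi&\text{with probability } p_3=Le^{-\kappa}/\Phi(w),\\
\text{a draw from } X&\text{otherwise,}
\end{cases}
\]
where $\xi=\kappa/(K'h'(w))$. By Lemma \ref{l:steep}(b), as $K\to\infty$,
\begin{equation}\label{e:K}
p_1\to0,\qquad p_1\Psi_j(3w)\to0,\qquad p_1\Psi_j(w+2w\beta_2)\to\infty.
\end{equation}
As $K'\to\infty$, we have $p_2,p_3,\xi\to0$. Also $K'(h(w)-h(w-\alpha\xi))\to\kappa\alpha$ uniformly in $\alpha\in[0,1]$. The same lemma then gives, uniformly in $\alpha$,
\begin{equation}\label{e:Kp}
\begin{aligned}
p_2\Phi(w)&=\ell,& p_3\Phi(w-\alpha\xi)&\to Lg(\alpha),\\
p_2\bar\Phi(w)&\to\theta\ell,& p_3\bar\Phi(w-\alpha\xi)&\to\theta Lg(\alpha).
\end{aligned}
\end{equation}

\medskip\noindent\textit{Step 3: estimates.}
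Take $K$ large, and then $K'$ large. Then $Q(X)$ is a problem with range inside $[w/2,\max J]$, and the following hold for every lottery $X$ on $J$.
\begin{enumerate}
\item[(E1)] On $[4w,\infty)$, which contains the ranges of $P$ and $R$, we have $0\le u_i-\hat u_i<\zeta$ and $0\le v_i-\hat v_i<\zeta$.
\item[(E2)] For $\alpha\in[\beta_1,1]$,
\begin{gather*}
|\E\hat u_j(C_Q(\alpha))-\E u_j(X)|<\zeta,\\
|\E\hat u_d(C_Q(\alpha))-(\E u_d(X)-\ell-Lg(\alpha))|<\zeta.
\end{gather*}
\item[(E3)] $\E\hat v_j(C_Q(1))>v_j(\bar y)$ and $\E\hat v_d(C_Q(1))>\tau-\rho$.
\item[(E4)] For $\alpha\in[0,\beta_2]$, $\E\hat v_j(C_Q(\alpha))<v_j(\underline y)-\zeta$ and $\E\hat v_d(C_Q(\alpha))<\tau+\zeta$.
\end{enumerate}

Estimate (E1) follows from Lemma \ref{l:steep}(b) and the upper bound on $M_X$.

For (E2), the $u_i$ are bounded on $[w/2,\max J]$ and $p_1+p_2+p_3$ is small. By \eqref{e:window}, $\E u_i(C_Q(\alpha))$ is therefore within $\zeta/2+o(1)$ of $\E u_i(X)$. Since $\alpha\ge1/2$, consumption is at least $2w$ in the first and last of the four events, and there $\Phi$ is uniformly small. By \eqref{e:Kp}, the other two events contribute $\ell+Lg(\alpha)+o(1)$ to $\E\Phi(C_Q(\alpha))$.

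For (E3), consider $\E\Psi_j(C_Q(1))$. The first and last events contribute little when $K$ is large, by \eqref{e:K} and Lemma \ref{l:steep}(b). With $K$ fixed, $\Psi_j$ is bounded on $[w/2,\infty)$, so the other two contribute little when $K'$ is large. Hence $\E\hat v_j(C_Q(1))>\E v_j(X)-\zeta>v_j(\bar y)$. For member $d$, \eqref{e:Kp} gives
\[
\E\hat v_d(C_Q(1))>\E v_d(X)-M_X\theta(\ell+L)-\zeta\ge\tau-\frac{DL}{\ell}-\zeta>\tau-\rho.
\]

For (E4), $\E\hat v_j(C_Q(\alpha))\le v_j(\max J)-p_1\Psi_j(w+2w\beta_2)$, which tends to $-\infty$ by \eqref{e:K}. Also $\E v_d(C_Q(\alpha))\le\E v_d(X)$, because $3w<\min J$. So $\E\hat v_d(C_Q(\alpha))\le\E v_d(X)-M_Xp_2\bar\Phi(w)$, which tends to $\tau$ uniformly in $X$.

\medskip\noindent\textit{Step 4: $\as(\hat u,Q(X))>\beta_2$ for every $X$.}
Work at the profile $\hat v$. By monotonicity, the share chosen in $R$ is at most $\bar a$. It gives $d$ at most $\tau-\rho$, and each $j$ at most $v_j(\bar y)$. So $R\to Q$ by (E3).

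By (E1), the share $\bar b$ in $R$ gives $d$ more than $\tau+\rho-\zeta>\tau+\zeta$, and each $j$ more than $v_j(\underline y)-\zeta$. If $\as(\hat v,Q)\le\beta_2$, then (E4) gives $Q\to R$, contrary to Lemma \ref{l:cycle}. Therefore $\as(\hat u,Q)\ge\as(\hat v,Q)>\beta_2$.

\medskip\noindent\textit{Step 5: a cycle at $\hat u$.}
Let $s=\as(\hat u,P)$. By monotonicity, $s\le a$. For $k=0,\dots,N$, let $X_k$ be the probability mixture with weight $k/N$ on $C_P(b)-\epsilon$ and the remaining weight on $C_P(s)+\epsilon$. Let $Q_k=Q(X_k)$.

By \eqref{e:shift} and (E2), the share $\beta_1$ in $Q_0$ improves on the choice in $P$ by at least $\eta-\ell-L-\zeta>0$ for every member. So $P\to Q_0$.

Next compare the share $\beta_1$ in $Q_{k+1}$ with the share chosen in $Q_k$, which exceeds $\beta_2$. By \eqref{e:gap} and (E2), each $j$ gains at least $\eta/N-2\zeta>0$. By (E2) and the choice of $N$, member $d$ gains at least
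\[
L\bigl(\tfrac12-\tfrac18\bigr)-\tfrac L8-2\zeta=\tfrac L4-2\zeta>0.
\]
So $Q_k\to Q_{k+1}$.

Finally, by \eqref{e:shift}, (E1) and (E2), the share $b$ in $P$ improves on the choice in $Q_N$ by at least $\eta-2\zeta>0$ for every member. Thus $P\to Q_0\to\dots\to Q_N\to P$, contrary to Lemma \ref{l:cycle}.
\end{proof}

\subsubsection*{Proposition \ref{p:two}}
\begin{proof}
Suppose a rule has all three properties. Let $u$ and $v$ be one-term profiles in which member 1 has coefficient 2. Give all other members coefficient 1 in $u$ and coefficient 3 in $v$. Then $v\mra u$, and all steepenings of these utilities lie in the two-term domain.

Let $P$ have safe consumption 5 and risky outcomes 4 and 6. Let $R$ have safe consumption 2 and risky outcomes 1 and 3. In both, give the high outcome a probability slightly above $1/2$, so that all ideal shares lie in $(0,1)$.

At $(u,P)$, member 1's ideal share is strictly below the common ideal share of the others. By compromise, she restrains the household. At $(v,R)$ her ideal share is strictly the largest, so compromise gives $\as(v,R)<\as_1(v,R)$. This contradicts Lemma \ref{l:key}.
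\end{proof}

\subsection{Dictatorship}\label{a:dict}

In this section $h=\log$. I first show that some member must restrain the household somewhere.

\begin{lemma}\label{l:restrain}
Consider a welfare-maximizing rule on a broad domain. For any $\gamma\in(0,1)$ and $\bar c>0$, there are a profile $u$ with $A_{u_i}(c)=\gamma/c$ on $(0,\bar c]$ for all $i$, a problem $P$ with range strictly above $\bar c$, and a member who restrains the household at $(u,P)$.
\end{lemma}
\begin{proof}
Let $f_0(c)=c^{1-\gamma}$, and fix numbers
\[
1=c_n<w_n<c_{n-1}<\dots<c_1<w_1<s_0<s_1<\dots<s_n.
\]
Choose $\eta\in(0,1)$ with $f_0(s_k)-f_0(s_{k-1})\ge8\eta$ for all $k$. For exponents $K_1,\dots,K_n$ to be chosen, put
\[
\Psi_k=\Psi_{f_0,w_k,K_k},\qquad f_k=f_0-\Psi_k,\qquad p_k=f_0(s_n)/\Psi_k(c_k).
\]
For $0\le k\le n$, let $Y_k$ equal $c_m$ with probability $p_m$ for each $1\le m\le k$, and $s_k$ otherwise. For $k\ge1$ let $Q_k=(w_k,Y_k)$.

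Choose the exponents in order. Suppose $K_1,\dots,K_{k-1}$ are fixed, with each $p_m<1/(2n)$. Let $Z_k$ be $Y_{k-1}$ with the outcome $s_{k-1}$ replaced by $s_k$. Since $f_m'\ge f_0'$, we have $\E f_m(Z_k)\ge\E f_m(Y_{k-1})+4\eta$ for $0\le m<k$. Fix $\beta_k\in(0,1)$ such that
\[
\E f_m(w_k+\beta_k(Z_k-w_k))>\E f_m(Y_{k-1})+3\eta\qquad(0\le m<k).
\]
The lottery $Y_k$ is obtained from $Z_k$ by moving mass $p_k$ from $s_k$ to $c_k$, and $p_k\to0$ as $K_k\to\infty$. Write $C_k=C_{Q_k}(\beta_k)$. By Lemma \ref{l:steep}(b), we can take $K_k$ so large that $p_k<1/(2n)$, $\E Y_k>w_k$, and
\begin{gather}
\E f_m(C_k)>\E f_m(Y_{k-1})+2\eta\qquad(0\le m<k),\label{e:r1}\\
\Psi_k(w_k)<\eta,\qquad p_k\Psi_k(w_k+\beta_k(c_k-w_k))<\eta,\label{e:r2}\\
2p_kw_k\max_{0\le m<k}f_m'(c_k)<\tfrac12(s_k-w_k)f_0'(s_k).\label{e:r3}
\end{gather}
The resulting profile $(f_1,\dots,f_n)$ has three properties.

(i) \textit{In $Q_k$, every member $j\ne k$ has ideal share 1.} The only outcome of $Y_k$ below $w_k$ is $c_k$. So the slope of her expected utility at share 1 is at least $\frac12(s_k-w_k)f_0'(s_k)-p_kw_kf_j'(c_k)$. This is positive by \eqref{e:r3}. For $j>k$ we use here that $c_k>w_j$, which gives $f_j'(c_k)\le2f_0'(c_k)$.

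(ii) \textit{$C_k$ dominates $Y_{k-1}$.} For members $j<k$ this is \eqref{e:r1}. For $j\ge k$, every outcome of $C_k$ is at least $w_j$, except for the lowest outcome when $j=k$. So \eqref{e:r2} gives $\E\Psi_j(C_k)<2\eta$. Then \eqref{e:r1} with $m=0$ gives $\E f_j(C_k)>\E f_0(Y_{k-1})>\E f_j(Y_{k-1})$.

(iii) \textit{$Y_0$ dominates $Y_n$.} For each member $i$,
\[
\E f_i(Y_n)\le f_0(s_n)-p_i\Psi_i(c_i)=0<f_0(s_0)-\eta<f_i(s_0).
\]

It remains to move the construction above $\bar c$. Let $H=\gamma+\max_kK_k$, so that $\gamma\le cA_{f_i}(c)\le H$. Take $z>H\bar c/\gamma$, and let $u_i$ be a utility with
\[
A_{u_i}(c)=\max\Bigl\{\frac\gamma c,\ \frac1z\min\{A_{f_i}(c/z),H\}\Bigr\}.
\]
This function is nonincreasing and lies between $\gamma/c$ and $H/c$, so $u_i$ belongs to every broad domain. It equals $\gamma/c$ on $(0,\bar c]$. On $[z,\infty)$ it equals $A_{f_i}(c/z)/z$, so there $u_i(c)$ is a positive affine transformation of $f_i(c/z)$. Hence (i)--(iii) hold at $u$ once all consumption levels are multiplied by $z$. Write $zQ_k$ for the rescaled problems. Their ranges lie in $[z,\infty)$, and $z>\bar c$.

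If the household chose share 1 in every $zQ_k$, then (ii) and (iii) would give $zQ_1\to\dots\to zQ_n\to zQ_1$. So it chooses less than 1 in some $zQ_d$. By (i), member $d$ restrains it there.
\end{proof}

\subsubsection*{Proposition \ref{p:dict}}
\begin{proof}
A dictatorial rule maximizes the dictator's ranking, and it is monotonic by \eqref{e:pratt}. Conversely, let the rule be welfare-maximizing and monotonic.

\medskip\noindent\textit{Step 1: some member $d$ satisfies $\as\ge\as_d$ at every profile and problem.}
Otherwise, for each member $i$ there are a profile $v^i$ and a problem $R^i$ with $\as(v^i,R^i)<\as_i(v^i,R^i)$. Choose $\gamma\in(0,1)$ below the relative risk aversion of all utilities in these $n$ profiles, and $\bar c$ above the ranges of all the $R^i$. Lemma \ref{l:restrain} gives $u$, $P$ and a restraining member $d$.

Let $v$ be a profile with $A_{v_i}=\max\{A_{v^d_i},A_{u_i}\}$. It lies in the domain, $v\mra u$, and $v\mra v^d$. On $(0,\bar c]$ it has the same risk aversion as $v^d$. Therefore
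\[
\as(v,R^d)\le\as(v^d,R^d)<\as_d(v^d,R^d)=\as_d(v,R^d),
\]
which contradicts Lemma \ref{l:key}.

\medskip\noindent\textit{Step 2: this member also satisfies $\as\le\as_d$.}
Suppose that $\as(v,P)>\as_d(v,P)$ for some $v$ and $P$. Choose $\gamma\in(0,1)$ with $A_{v_i}(c)\ge\gamma/c$ for all $i$ and $c$. Let $H$ be the maximum of $A_{v_d}$ on the range of $P$. Put $u_j(c)=c^{1-\gamma}$ for $j\ne d$, and let $u_d$ satisfy
\[
A_{u_d}(c)=\max\Bigl\{\frac{\gamma}{2c},\ \min\{A_{v_d}(c),H\}\Bigr\}.
\]
Then $u$ lies in the domain, $v\mra u$, and $A_{u_d}=A_{v_d}$ on the range of $P$. Hence $a:=\as(u,P)$ exceeds $b:=\as_d(u,P)$. Near zero, $u_d'$ is a multiple of $c^{-\gamma/2}$, and every $u_i$ is bounded.

Choose $\epsilon>0$ so small that $C_P(b)-\epsilon$ is positive and $\Delta_d>0$, where
\[
\Delta_i=\E u_i(C_P(b)-\epsilon)-\E u_i(C_P(a)+\epsilon).
\]
Let $J\subset(0,\infty)$ be a compact interval containing the outcomes of these two lotteries. Fix $w\in(0,\min J)$, and put $B=\max_{c\in J}(c-w)u_d'(c)$.

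For a lottery $X$ on $J$ and small $\xi>0$, let $Q(X)$ have safe consumption $w$. Its risky outcome is $\xi$ with probability $p=\xi^{3\gamma/4}$, and a draw from $X$ otherwise. The slope of member $i$'s expected utility at share 1 is
\[
S_i(X)=(1-p)\,\E[(X-w)u_i'(X)]-p(w-\xi)u_i'(\xi).
\]
As $\xi\to0$, we have $pu_d'(\xi)\to0$ and $pu_j'(\xi)\to\infty$ for $j\ne d$. Also $\E u_i(C_{Q(X)}(1))-\E u_i(X)\to0$ uniformly in $X$. So we can fix $\xi$ such that $p<1/2$, every $Q(X)$ is a problem, and:
\begin{enumerate}
\item[(i)] $0<S_d(X)\le B$ for all $X$;
\item[(ii)] $S_j(X)\le-4B(|\Delta_j|+1)/\Delta_d$ for all $X$ and $j\ne d$;
\item[(iii)] share 1 in $Q(C_P(a)+\epsilon)$ dominates $C_P(a)$, and $C_P(b)$ dominates share 1 in $Q(C_P(b)-\epsilon)$.
\end{enumerate}
By (i), the ideal share of $d$ in every $Q(X)$ is 1. By Step 1, the household chooses 1.

Let $X_k$ be the probability mixture with weight $k/N$ on $C_P(b)-\epsilon$ and the remaining weight on $C_P(a)+\epsilon$. Put $Q_k=Q(X_k)$ and $\delta=\Delta_d/(4BN)$. With $\xi$ fixed, Taylor's theorem gives, uniformly in $k$,
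\begin{multline*}
N\bigl[\E u_i(C_{Q_{k+1}}(1-\delta))-\E u_i(C_{Q_k}(1))\bigr]\\
=(1-p)\Delta_i-\frac{\Delta_d}{4B}S_i(X_{k+1})+O(1/N).
\end{multline*}
Apart from the error term, the right side is at least $\Delta_d/4$ for $i=d$, and at least 1 for the other members. So $Q_k\to Q_{k+1}$ for all $k<N$ when $N$ is large. With (iii), this gives $P\to Q_0\to\dots\to Q_N\to P$, contrary to Lemma \ref{l:cycle}.
\end{proof}

\subsection{Borrowing and Short Sales}\label{a:borrow}

\subsubsection*{Proposition \ref{p:borrow}}
\begin{proof}
Call a problem \textit{free} if it has the larger feasible set, and \textit{capped} if its feasible set is $[0,1]$. On the domains in question $f'(0+)=\infty$, so ideal shares in free problems exist, are positive and solve the first-order condition. Dictatorial rules are again monotonic by \eqref{e:pratt}.

Take a monotonic, welfare-maximizing rule on free problems. It never chooses a negative share, since by Jensen's inequality such a share is dominated by zero. I extend it to capped problems. Given a capped problem $Q=(w,Y)$ and a large integer $m$, let $Q^m$ be the free problem in which $Y$ is replaced by $w/m$ with probability $1/m$. Its feasible shares include $[0,1]$ and are smaller than $m/(m-1)$. Fix a nonprincipal ultrafilter on the positive integers, and let $\as(u,Q)\in[0,1]$ be the limit of $\alpha_m=\as(u,Q^m)$ along it. The extended rule is monotonic.

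It also satisfies the conclusion of Lemma \ref{l:cycle} for problems of both kinds together. Suppose there were a cycle, and replace each capped $Q$ in it by $Q^m$. Member $i$'s expected utility from the choice in $Q^m$ is at most
\[
(1-1/m)\,\E u_i(C_Q(\alpha_m))+u_i(w)/m,
\]
which converges along the ultrafilter to her expected utility from the choice in $Q$. By continuity, a dominating share in a capped $Q$ can be taken below 1. Its expected utility in $Q^m$ then converges to its expected utility in $Q$. The finitely many strict inequalities in the cycle therefore hold for some $m$. This gives a cycle of free problems, which is impossible.

Now apply the proofs in Appendices \ref{a:non} and \ref{a:dict} to the extended rule, with all the auxiliary problems $Q(X)$ and $zQ_k$ capped. The proof of Lemma \ref{l:key} uses $P$ only at shares in $[0,b]$, and $R$ only at shares in $[0,\bar b]$. It therefore holds when either is free, with its range read as the interval of consumption levels reached by those shares. In the proof of Proposition \ref{p:two}, take $P$ and $R$ free; their ideal shares are unchanged. In the proof of Proposition \ref{p:dict}, let $R^i$ and the problem $P$ of Step 2 be of either kind. For a free problem, read the range as the interval reached by shares between zero and the ideal share of the member concerned ($i$ for $R^i$, and $d$ for $P$). By the first-order condition, that ideal share is unchanged when her risk aversion is unchanged on this interval. No other change is needed.
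\end{proof}

\subsection{Monotonic Rules without a Dictator}\label{a:erp}

For a lottery $C$, let $m_f(C)=\E[Cf'(C)]/\E[f'(C)]$. This is the mean of $C$ under the probability measure with density proportional to $f'(C)$. If $g\mra f$, then $(g'/f')(C)$ is a nonincreasing function of $C$, so its covariance with $C$ under that measure is nonpositive. Hence
\begin{equation}\label{e:m}
m_g(C)\le m_f(C).
\end{equation}
This extends the change of measure that \citet{aliyev} uses for CRRA utility.

\subsubsection*{Proposition \ref{p:erp}}
\begin{proof}
The set in \eqref{e:erp} is closed, and it contains a neighborhood of 0 in $[0,1]$ because $q_i(0)=(\E Y-w)/w>0$. For $\alpha>0$,
\[
\alpha q_i(\alpha)=1-\frac{w}{m_{u_i}(C_P(\alpha))}.
\]
By \eqref{e:m}, the set shrinks when members become more risk averse. So the rule is monotonic.

The sign of $q_i$ is that of the slope of member $i$'s expected utility. All $q_i$ are thus nonnegative up to the smallest ideal share and negative beyond the largest. If the ideal shares differ and the largest is below 1, then at the largest all $q_i$ are nonpositive and one is negative. So the rule lies between the ideal shares and is compromising. In particular it is not dictatorial. The last claim follows from Propositions \ref{p:two} and \ref{p:dict}.
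\end{proof}

\subsubsection*{Proposition \ref{p:one}}
\begin{proof}
Both objectives have the form \eqref{e:obj} with positive partial derivatives, so both rules are welfare-maximizing and compromising.

Under CARA with coefficient $k_i$, the function $\mathrm{CE}_i=-k_i^{-1}\log\E e^{-k_iC_P(\alpha)}$ is strictly concave in $\alpha$. For $\alpha>0$ its derivative is $(m_{u_i}(C_P(\alpha))-w)/\alpha$. By \eqref{e:m}, the slope of the objective falls when a coefficient rises, and so the maximizer cannot rise.

Under CRRA, $\mathrm{CE}_i$ is a power mean with exponent below 1, and hence is concave in $\alpha$. It is not constant on any interval, so $\log\mathrm{CE}_i$ is strictly concave. The derivative of $\log\mathrm{CE}_i$ is $q_i$. The maximizer is therefore \eqref{e:erp}, which is monotonic by Proposition \ref{p:erp}.
\end{proof}

\end{document}
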